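# Three Actions Are Easy, Four Are Hard: Learning Local Stackelberg Equilibria from a Mean-Based Agent

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal plays a repeated game against a mean-based learner whose utilities she does not know. Ananthakrishnan, Dagan and Yang showed that finding an $\varepsilon$-approximate *local* Stackelberg equilibrium can take $e^{\Omega(1/\varepsilon)}$ rounds, using games in which both action sets grow with $1/\varepsilon$. We ask how many actions the principal must have for this barrier to appear. For games in general position and small locality radius, the answer is four. With three actions, polynomially many rounds suffice. With four, $e^{\Omega(1/\varepsilon)}$ rounds are necessary.

We also find tight rates in the number $n$ of agent actions, when the other parameters are inverse polynomial. A *global* equilibrium with three actions takes $n^{\Theta(\sqrt n)}$ rounds. For deterministic principals, so does a *local* equilibrium with four actions.

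## 1 Introduction

A mean-based agent approximately best responds to the average of the principal's past strategies. To learn the response to a new strategy, the principal must move her average there, and moving it a constant distance multiplies the length of the history by a constant. She therefore pays exponentially for the distance that she explores.

Brown, Schneider and Vodrahalli [BSV23] used this effect to show that learning a global Stackelberg strategy can take time exponential in the number of actions. Ananthakrishnan, Dagan and Yang [ADY25] proposed a local benchmark instead: a strategy that no deviation of size $\delta$ improves by more than $\varepsilon\delta$. They gave an ascent algorithm with a round bound proportional to $\exp(1/(\varepsilon\delta))$, and a lower bound of $\exp(\Omega(1/\varepsilon))$.

Both lower bounds force the average to visit many vertices of the simplex, so they need a principal with many actions. They do not apply to a principal who mixes a few policies against an agent with many responses. This leads to our question.

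> *How many actions must the principal have before local equilibria become hard to learn? Is the threshold different for global equilibria?*

### 1.1 Our contribution

Let the principal have $m$ actions and the agent $n$. We prove that the threshold is $m=4$ for local equilibria and $m=3$ for global equilibria. In this sense, settling for a local equilibrium buys the principal exactly one action.

The table gives the worst-case number of rounds when the accuracy, the (sufficiently small) radius and the general-position parameter are inverse polynomial in $n$, and the agent's error rate decays polynomially.

| | $m=2$ | $m=3$ | $m=4$ |
|---|---|---|---|
| Global | $\mathrm{poly}(n)$ | $n^{\Theta(\sqrt n)}$ | |
| Local, deterministic principal | $\mathrm{poly}(n)$ | $\mathrm{poly}(n)$ | $n^{\Theta(\sqrt n)}$ |
| Local, randomized principal | $\mathrm{poly}(n)$ | $\mathrm{poly}(n)$ | between $n^{\Omega(n^{1/4})}$ and $n^{O(\sqrt n)}$ |

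For $m=3$, we replace the bound $\exp(1/(\varepsilon\delta))$ of [ADY25] by $\mathrm{poly}(1/(\varepsilon\delta))$. We also obtain their lower bound $\exp(\Omega(1/\varepsilon))$ with four principal actions in place of $\mathrm{poly}(1/\varepsilon)$. Our algorithms are deterministic and work against every mean-based agent. Our lower bounds hold against fictitious play. We leave the randomized exponent for $m=4$ open.

**Technical Contributions.**

- **Separators in logarithmic coordinates.** A polynomial number of rounds allows only logarithmic travel. We trap a local optimum between separators, without following an improving path. In log-ratio coordinates, boxes are convex subsets of the simplex and travel has a uniform price, even near the boundary.
- **Mapping with little travel.** A separator must be thick enough to block deviations of size $\delta$, and no best-response polytope that meets it may be missed. We map a thickened segment with travel proportional to its length. A thickened rectangle costs only a factor $\sqrt n$ more.
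- **Hiding a path among few polytopes.** The walls of a convex region can reveal it from far away. We hide an improving path inside a fixed three-dimensional network of $O(n)$ channels, so that responses depend on the path only near the channels it uses.

### 1.2 Related Work

Learning a commitment from best-response queries was studied in [LCM09, PSTZ19]. Goldberg and Marmolejo-Cossío [GM18] learn a convex partition of fixed dimension with polynomially many queries. They recurse on cross-sections and test whether the hulls of labelled points cover a region. Our mapping routine uses that idea, but must control travel and tolerate approximate responses. For learning agents with unknown utilities, the closest works are [BSV23, ADY25]. Zhang, Ma and Mazumdar [ZMM25] obtain positive results under additional assumptions on the learner's dynamics.

Local search by separators, and adversary arguments against it, go back to Llewellyn, Tovey and Trick [LTT89]. Bubeck and Mikulincer [BM20] developed a version for smooth functions. Hidden random paths are the standard source of randomized lower bounds [Ald83, Aar06, Zha09], and [ADY25] uses one too. The local-search papers count queries, whereas our cost is distance. Our channels are laid out like a multistage switching network [Clo53], and we turn them into utilities by regular refinement of subdivisions [DRS10].

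## 2 Model

We use the model of [ADY25]. The principal and agent have utility matrices $U_1,U_2\in[0,1]^{m\times n}$. Throughout, $m$ is a constant, $d=m-1$, $\Delta$ is the principal's simplex, and $u_b=U_2(\cdot,b)$. In each round both players choose mixed strategies and then observe each other's choice. The principal knows $U_1$ but not $U_2$. At the end she may output any strategy.

### 2.1 Principal's Benchmarks

Let $\mathrm{BR}(x)=\arg\max_b\langle u_b,x\rangle$, and define
$$P_b=\{x\in\Delta: b\in \mathrm{BR}(x)\},\qquad F(x)=\max_{b\in\mathrm{BR}(x)}U_1(x,b).$$
The Stackelberg value is $\mathrm{StackVal}=\max F$.

**Definition 2.1** ([ADY25]). A strategy $x$ is an *$(\varepsilon,\delta)$-local Stackelberg equilibrium* (LSE) if $F(x')\le F(x)+\varepsilon\delta$ for all $x'\in\Delta$ with $\|x'-x\|_1\le\delta$.

### 2.2 Agent's algorithm

An action is a *$\mu$-best response* to $x$ if its utility against $x$ is within $\mu$ of the maximum. The agent is *mean-based* [BMSW18] with rate $\mu_t\to0$ if, in round $t$, each action that is not a $\mu_t$-best response to the principal's past average has probability at most $\mu_t$. Fictitious play is the case $\mu_t=0$. The principal knows a time $t_0(\mu)\geq 1$ after which $\mu_t\le\mu$.

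### 2.3 Geometry of the Principal's Search

For $x$ with positive coordinates put $z_i=\ln(x_i/x_m)$ for $i\le d$, and let $x(z)$ be the inverse map. A *box* $Q\subset\mathbb R^d$ is a product of closed intervals, some of which may be points. Its image $x(Q)$ is a convex polytope. Write $Q^{+r}=Q+[-r,r]^d$.

With the convention $z_m=0$,
$$\mathrm dx_i=x_i\Big(\mathrm dz_i-\sum_j x_j\,\mathrm dz_j\Big).\tag{1}$$
Mean absolute deviation is at most standard deviation, so
$$\|x(z)-x(z')\|_1\le\|z-z'\|_\infty.\tag{2}$$
Conversely, if $\min_i x_i\ge\beta$ and $\|x-x'\|_1\le\beta/2$, then
$$\|z-z'\|_\infty\le 2\|x-x'\|_1/\beta.\tag{3}$$
On $x([-a,a]^d)$, all coordinates are at least $e^{-2a}/m$. The *length* of a sequence of strategies is the sum of the $\ell_\infty$ distances between consecutive $z$-coordinates.

**Lemma 2.2** (Rounds and length).

(a) Let $\mu<1/n$. The principal can obtain $\mu$-best responses to an adaptive sequence of $q$ queries of length $\ell$ within $e^{2\ell}(t_0(\mu)+2q)$ rounds.

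(b) In any $T$ rounds, the subsequence of averages lying in $x([-a,a]^d)$ has length at most $m(\ln T+2a+\ln m)$.

*Proof.* (a) Play the first query for $t_0(\mu)+1$ rounds. Suppose the average after $t$ rounds is $x$ and the next query is $x'$. Put $t'=\lfloor te^{2\|z-z'\|_\infty}\rfloor+1$. Then $t'x'\ge tx$ coordinatewise, so playing $(t'x'-tx)/(t'-t)$ for $t'-t$ rounds moves the average to $x'$. Play $x'$ once more. The agent's most likely action has probability at least $1/n>\mu$, so it is a $\mu$-best response. The bound follows by induction.

(b) Let $S_i(t)$ be the total weight played on action $i$. It is nondecreasing, and $z_i=\ln S_i-\ln S_m$. So the length is at most the increase of $\sum_i\ln S_i$. Along the subsequence, $e^{-2a}/m\le S_i\le T$. ∎

If only sampled actions are observed, each answer in (a) fails with probability at most $n\mu$. Our upper bounds then hold with high probability after reducing $\mu$ by a polynomial factor.

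### 2.4 Our Assumptions

We use the singular value assumption of [ADY25], with a parameter $\sigma\le1$ known to the principal.

**Assumption 2.3** ($\sigma$-generic game). For each $b$, any $m$ of the vectors $u_b-u_{b'}$ ($b'\ne b$), $e_1,\dots,e_m$, $\mathbf 1$ form a matrix with least singular value at least $\sigma$.

Our local algorithms require
$$\delta\le\delta_0:=10^{-7}\sigma^4/n^3 .$$
The polytope search of [ADY25] likewise needs a radius below a scale set by $\sigma$. Some restriction is necessary, since Definition 2.1 becomes global at $\delta=2$. Our local lower bounds hold for every $\delta\in(0,1]$.

The next two lemmas are proved in Appendix A.1. Call the vectors $u_b-u_{b'}$ and $e_i$ the *constraints* of $b$.

**Lemma 2.4** (Pushing into a polytope). Let $x\in P_b$. At most $m-1$ constraints $g$ of $b$ have $\langle g,x\rangle\le\sigma/(2m)$. For $0<\kappa\le\sigma^2/(4m^2)$, some $x'\in\Delta$ with $\|x'-x\|_1\le m\kappa/\sigma$ has $\langle g,x'\rangle\ge\kappa$ for all constraints of $b$.

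A *junction* is a point with $m$ best responses. By Lemma 2.4, its coordinates exceed $\sigma/(2m)$. Every vertex of a polytope $P_b$ with positive coordinates is a junction.

**Lemma 2.5** (Few vertices near a plane). Let $\Pi$ be a two-dimensional plane in the affine hull of $\Delta$.

(a) The sets $P_b\cap\Pi$ have altogether at most $2n$ vertices with positive coordinates.

(b) If $m=4$, at most $2n$ junctions lie within $\ell_1$ distance $\sigma^2/150$ of $\Pi$.

## 3 Algorithm

In this section $m\le4$. The algorithm maintains convex sets $C_b\subseteq P_b$, which only grow. A set $S\subset\mathbb R^d$ is

- *$\rho$-covered* if every point of $x(S)$ is within $\ell_1$ distance $\rho$ of some $C_b$;
- *$\rho$-mapped* if, for every $b$, every point of $P_b\cap x(S)$ is within $\ell_1$ distance $\rho$ of $C_b$.

The principal can test the first property but needs the second. The subroutine $\mathsf{Map}(Q)$ of Section 3.1 makes a box $Q$ $\rho$-mapped for a very small $\rho$. Set
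$$\gamma=\frac{\varepsilon\delta\sigma}{2m},\qquad \Lambda=\ln\frac1\gamma,\qquad \Lambda_0=\ln\frac{2m}\sigma,\qquad w=\frac{\sigma^2}{150n^3},$$
and let $\Omega_0=[-\Lambda_0,\Lambda_0]^d$, $\Omega_1=\Omega_0^{+1}$ and $\Omega=[-\Lambda,\Lambda]^d$. The *collar* $\Omega\setminus\operatorname{int}\Omega_0$ is a union of $3^d-1$ boxes and contains no junction. A *best pair* in a set $X\subseteq\Delta$ maximizes $U_1(x,b)$ over all $b$ and $x\in C_b\cap X$.

> **Algorithm 1: Local Stackelberg equilibrium**
>
> 1. Run $\mathsf{Map}$ on each box of the collar. Let $(x^*,b^*)$ be a best pair in $\Delta$. If $x^*\notin x(\Omega_1)$, output $x^*$. Otherwise set $Q=\Omega_1$.
> 2. Let $H$ be the cross-section of $Q$ that bisects a longest side. Run $\mathsf{Map}(H^{+w})$. Let $(x^*,b^*)$ be a best pair in $x(Q)$.
> 3. If all sides of $Q$ are at most $w$, output $x^*$. Otherwise replace $Q$ by a half whose image contains $x^*$, and return to step 2.

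**Theorem 3.1** (Main theorem). There is an absolute constant $C$ with the following property. Let the game be $\sigma$-generic, $0<\varepsilon\le1$, $0<\delta\le\delta_0$ and $\tau=t_0((\varepsilon\delta)^C)$. Against any mean-based agent, Algorithm 1 outputs an $(\varepsilon,\delta)$-LSE within
$$\tau\,(\varepsilon\delta)^{-C}\ \text{ rounds if } m=3,\qquad \tau\,(\varepsilon\delta)^{-C\sqrt n}\ \text{ rounds if } m=4 .$$

Mapping all of $\Omega$ gives the global counterpart.

**Theorem 3.2** (Global equilibria). Let the game be $\sigma$-generic, $0<\varepsilon\le1$ and $\tau=t_0((\varepsilon\sigma/n)^C)$. A deterministic principal finds $x$ with $F(x)\ge\mathrm{StackVal}-\varepsilon$ within $\tau\,(n/(\varepsilon\sigma))^{C}$ rounds if $m=2$, and within $\tau\,(n/(\varepsilon\sigma))^{C\sqrt n}$ rounds if $m=3$.

For $m=2$, Theorem 3.2 with accuracy $\varepsilon\delta$ also gives an LSE.

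### 3.1 Analysis of $\mathsf{Map}$

Let $h=1/\lceil(\varepsilon\delta)^{-C_0}\rceil$ for a large absolute constant $C_0$. Put
$$\mu=\frac{h\sigma}2,\quad A=\frac{100}\sigma,\quad \beta=\frac{e^{-2\Lambda-2}}m,\quad r=\frac{16A^4h}\beta,\quad r_j=2^{-j}r,\quad \rho_j=A^{j+1}h,$$
and $\rho=\rho_d$. The quantities $n$, $A$ and $1/\beta$ are at most $(\varepsilon\delta)^{-O(1)}$. By the choice of $C_0$, we may therefore assume that $r$, $\rho$ and $\mu$ are below any fixed power of $\varepsilon\delta$. In particular $r\le w$. By (3), an $\ell_1$ displacement of at most $\rho$ from a point of $x(\Omega^{+1})$ changes $z$ by at most $r/8$.

All queries are points of the grid $\Delta\cap h\mathbb Z^m$, and they receive $\mu$-best responses. A grid point $x$ is *certified* for $b$ if $x$ and its $2d$ neighbours $x\pm h(e_i-e_m)$ have all received the answer $b$. The set $C_b$ is the convex hull of the points certified for $b$.

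> **Algorithm 2: $\mathsf{Map}(Q)$, for a box $Q\subseteq\Omega$ of dimension $j$**
>
> If $j=0$, query all grid points within $\ell_1$ distance $2r$ of $x(Q)$.
>
> Otherwise divide a longest side of $Q$ into $p$ equal parts. Take $p=n^4$ for a segment, $p=n$ for a rectangle of aspect ratio at least $\sqrt n$, and $p=1$ in all other cases. For each resulting piece $R$ in order, run $\mathsf{Map}$ on its facets and then run $\mathsf{Refine}(R)$.
>
> $\mathsf{Refine}(R)$: if $R^{+r_{j-1}}$ is $\rho_{j-1}$-covered, stop. Otherwise bisect a longest side of $R$, run $\mathsf{Map}$ on the cut, and run $\mathsf{Refine}$ on both halves.

**Proposition 3.3** (Correctness). At all times $C_b\subseteq P_b$. For $Q$ of dimension $j$, the call $\mathsf{Map}(Q)$ terminates with $Q^{+r_j}$ $\rho_j$-mapped.

The *travel* of a call is the length of its tour through the centres of its zero-dimensional calls, starting and ending at a corner of $Q$.

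**Proposition 3.4** (Travel). Let all sides of $Q$ be at most $s$. The travel of $\mathsf{Map}(Q)$ is

(a) $O(s)$ for a segment;

(b) $O(\min\{s\sqrt n,\ s+ns'\})$ for a rectangle with shorter side $s'$;

(c) $O((s+\sqrt s)\sqrt n)$ for a three-dimensional box with a side equal to $2w$;

(d) $O(s)$ for a collar box if $m=3$, and $O(s\sqrt n)$ if $m=4$.

Moreover, $O(\log(\Lambda/w))$ calls make $(\varepsilon\delta)^{-O(1)}$ queries in total. The moves inside their zero-dimensional calls add at most $1$ to the length.

*Proof sketch (full proofs in Appendix A).* A polytope is the hull of its vertices. Once the facets of $R$ are mapped, the covering test can fail only if $R$ hides a vertex. In a rectangle or a thin slab, Lemma 2.5 therefore allows only $O(n)$ bisections at each depth. The travel is then of order $\sum_i\min(2^i,n)\,s2^{-i/2}=O(s\sqrt n)$.

### 3.2 Analysis of the separator search

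*Proof of Theorem 3.1.* Write $v=U_1(x^*,b^*)$. Then $F(x^*)\ge v$, and $v$ never decreases.

**Invariant.** At the start of the $k$-th execution of step 2,
$$F\le v+k\rho\quad\text{on } x(Q^{+w}\setminus Q).\tag{4}$$
For $k=1$, this holds because $\Omega_1^{+w}\setminus\Omega_1$ lies in the collar, which is $\rho$-mapped.

Suppose (4) holds, and execute step 2. Let $y\in P_b\cap x(H^{+w}\cap Q)$. Some $y'\in C_b$ is within $\rho$ of $y$, so $y'\in x(Q^{+w})$. If $y'\in x(Q)$, then $U_1(y',b)\le v$. Otherwise $U_1(y',b)\le F(y')\le v+k\rho$. Hence
$$F\le v+(k+1)\rho\quad\text{on } x\big((Q^{+w}\setminus Q)\cup(H^{+w}\cap Q)\big).$$
For either half $Q_1$ of $Q$, this region contains $x(Q_1^{+w}\setminus Q_1)$, which proves the invariant.

In the last iteration $H^{+w}\supseteq Q$. There are $O(\log(\Lambda/w))$ iterations, so at that point
$$F\le v+\varepsilon\delta/2\quad\text{on }x(Q^{+w}).\tag{5}$$

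**The output is an LSE.** Let $y\in P_b$ with $\|y-x^*\|_1\le\delta$. Lemma 2.4 with $\kappa=\gamma$ gives $y'\in P_b\cap x(\Omega)$ within $\varepsilon\delta/2$ of $y$, and hence within $2\delta$ of $x^*$. It suffices to show that $F(y')\le v+\varepsilon\delta/2$.

Coordinates on $x(\Omega_1)$ are at least $\sigma^2/2000$. By (3) and $\delta\le\delta_0$, a displacement of $2\delta$ from such a point changes $z$ by at most $w$. So if the algorithm stopped in step 3, then $y'\in x(Q^{+w})$ and (5) applies. If it stopped in step 1, then $y'\notin x(\Omega_0)$, since otherwise $x^*\in x(\Omega_1)$. Thus $y'$ lies in the image of the collar, and $F(y')\le v+\rho$.

**Number of rounds.** Let $J=1$ if $m=3$ and $J=\sqrt n$ if $m=4$. Step 1 has travel $O(\Lambda J)$. An iteration whose box has longest side $s$ has travel $O((s+\sqrt s)J)$. For $m=3$ this uses $s\ge w/2$ and $nw\le\sqrt w$. The side $s$ starts below $2\Lambda$ and halves every $d$ iterations. The total length is therefore $O(\Lambda J)$. Since $\Lambda=O(\log(1/(\varepsilon\delta)))$, Lemma 2.2(a) gives the bound. ∎

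*Proof of Theorem 3.2.* Take $\delta=\delta_0$, run $\mathsf{Map}(\Omega)$, and output the strategy of a best pair in $\Delta$. Apply Lemma 2.4 with $\kappa=\gamma$ to an optimal pair. It shows that the output has value at least $\mathrm{StackVal}-\varepsilon\delta/2-\rho$. The length is $O(\Lambda)$ for $m=2$ and $O(\Lambda\sqrt n)$ for $m=3$. Apply Lemma 2.2(a). ∎

## 4 Lower bound

In this section the agent uses fictitious play and breaks ties by a fixed order. The parameter $\Lambda\ge1$ is now free. It is the side, in $z$-coordinates, of the cube containing the construction.

**Theorem 4.1** (Four actions are hard). For each fixed $m\ge4$ there are constants $c,C>0$ with the following property. Let $L\ge C$ be an integer, $\Lambda\ge1$, $\varepsilon\le e^{-C\Lambda}/L$ and $\delta\in(0,1]$. Consider principals who play at most $e^{cL\Lambda}$ rounds.

(a) There is a distribution over games with $n\le CL^4$ on which every randomized principal outputs an $(\varepsilon,\delta)$-LSE with probability at most $1/2$.

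(b) Every deterministic principal fails to output an $(\varepsilon,\delta)$-LSE on some game with $n\le CL^2$.

All these games are $\sigma$-generic for $\sigma=(Le^\Lambda)^{-C}$.

Taking $\Lambda=1$ and $L=\Theta(1/\varepsilon)$ gives $e^{\Omega(1/\varepsilon)}$ rounds with $m=4$ and $n=O(\varepsilon^{-4})$. Taking $\Lambda=\ln L$ gives $n^{\Omega(n^{1/4})}$ in (a) and $n^{\Omega(\sqrt n)}$ in (b). The latter matches Theorem 3.1 at $\delta=\delta_0$. Unlike [ADY25], we do not claim that the hard games survive perturbations of constant size.

**Theorem 4.2** (Three actions are hard globally). There are constants $c,C>0$ with the following property. For every integer $N\ge C$ and every $\Lambda\ge1$, there is a distribution over $(Ne^\Lambda)^{-C}$-generic games with $m=3$, $n=N^2+5$ and $\mathrm{StackVal}=1$. On it, every randomized principal who plays at most $e^{cN\Lambda}$ rounds outputs a strategy of value $0$ with probability at least $1/2$.

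Taking $\Lambda=\ln N$ gives $n^{\Omega(\sqrt n)}$, which matches Theorem 3.2.

The proofs are in Appendix B. The idea behind Theorem 4.1 is as follows. We divide a cube into $\Theta(M^2)$ long channels and run a thin tube through $\Theta(L)$ of them. The principal's utility increases along the tube, and every LSE lies at its end. Following the tube takes length $\Omega(L\Lambda)$. With a small fraction of that length, the principal inspects only a small multiple of $LM$ channels. If $M=L^2$, she is unlikely to meet a later part of a random tube. Against a deterministic principal, an adversary can route the tube around the inspected channels even when $M=L$.

## Appendix A: Full proofs for the algorithm

### A.1 Proofs of Lemmas 2.4 and 2.5

*Proof of Lemma 2.4.* Suppose $m$ constraints have value at most $\sigma/(2m)$ at $x$. Their matrix $G$ satisfies $\|Gx\|_2\le\sigma/(2\sqrt m)<\sigma\|x\|_2$, a contradiction.

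So these constraints, together with $\mathbf 1$, extend to a matrix $G$ as in Assumption 2.3. Choose $v$ so that $Gv$ is $1$ on these constraints and $0$ on the other rows. Then $\|v\|_1\le m/\sigma$. At $x'=x+\kappa v$, these constraints have value at least $\kappa$. Every other constraint has value at least $\sigma/(2m)-m\kappa/\sigma\ge\kappa$. ∎

*Proof of Lemma 2.5.* (a) These points are projections of vertices of the polyhedron $\{(x,t):x\in\Pi,\ t\ge\langle u_b,x\rangle\ \forall b\}$. It is three-dimensional with at most $n$ facets, so Euler's formula gives at most $2n$ vertices.

(b) Put $\omega=\sigma^2/150$. Let $\phi$ be the signed $\ell_1$ distance to $\Pi$ within the affine hull of $\Delta$. It is affine; call its linear part $\phi'$. Let $x$ be a junction with $|\phi(x)|\le\omega$, and name its best responses $1,\dots,4$.

Let $v_k$ be the direction, with coordinate sum zero, along which action $k$ falls behind at unit rate while the other three stay tied. Assumption 2.3 gives $\|v_k\|_1\le2/\sigma$. By Lemma 2.4, for $0<t\le\sigma^2/16$ the point $x+tv_k$ has positive coordinates and exactly those three best responses.

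Choose $y$ with coordinate sum zero and $\|y\|_1=\phi'(y)=1$. Put $\lambda_k=\max_{j\le 4}\langle u_j,y\rangle-\langle u_k,y\rangle\in[0,1]$. Then $y=\sum_k\lambda_kv_k$, because both sides have the same inner products with $\mathbf 1$ and with each $u_i-u_j$. One $\lambda_k$ vanishes, so $\phi'(v_k)\ge1/3$ for some $k$.

Along that edge, $\phi$ rises by at least $\sigma^2/48>3\omega$. The edge therefore crosses the plane $\{\phi=2\omega\}$ transversally, at a vertex counted by (a). This vertex determines the edge, and $x$ is the endpoint with smaller $\phi$. So there are at most $2n$ such junctions. ∎

### A.2 Proof of Proposition 3.3

**Certified points are correct.** Let $x$ be certified for $b$, and let $g=u_b-u_{b'}$. Since $g$ and $\mathbf 1$ are rows of a matrix as in Assumption 2.3, we have $\|g-g_m\mathbf 1\|_2\ge\sigma$. So $|g_i-g_m|\ge\sigma/2$ for some $i$. At one neighbour of $x$, the value of $g$ is at most $\langle g,x\rangle-h\sigma/2$. That value is also at least $-\mu=-h\sigma/2$. Hence $\langle g,x\rangle\ge0$, and $C_b\subseteq P_b$.

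**Dimension zero.** Let $y\in P_b\cap x(Q^{+r})$. Push $y$ to $y'$ using Lemma 2.4 with $\kappa=10h$. Some grid point $y''$ is within $3h$ of $y'$. The point $y''$ and its neighbours lie within $r+45h/\sigma\le2r$ of $x(Q)$, so they are queried. At each of them, every constraint of $b$ has value at least $5h>\mu$, so the answer is $b$. Thus $y''\in C_b$ and $\|y-y''\|_1\le\rho_0$.

**Dimension $j\ge1$.** By induction, whenever $\mathsf{Refine}(R)$ is called,
$$E^{+r_{j-1}}\text{ is }\rho_{j-1}\text{-mapped for every facet }E\text{ of }R.\tag{6}$$
If all sides of $R$ are at most $r_{j-1}$, these sets cover $R^{+r_{j-1}}$ and the test succeeds. So the recursion has depth $O(\log(1/h))$.

Suppose the test succeeds at $R$, and let $y\in P_b\cap x(R^{+r_j})$. Push $y$ to $y'$ with $\kappa=2\rho_{j-1}$. The displacement is at most $\rho_j$, so $y'\in x(R^{+r_{j-1}})$. Hence $y'$ is within $\rho_{j-1}$ of some $C_{b'}\subseteq P_{b'}$. If $b'\ne b$, this gives $\langle u_b-u_{b'},y'\rangle\le\rho_{j-1}<\kappa$, which is false. So $y$ is within $(2m/\sigma+1)\rho_{j-1}\le\rho_j$ of $C_b$. The boxes at which the test succeeds cover $Q$, which completes the induction. ∎

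### A.3 Proof of Proposition 3.4

Let $Q$ have dimension $j\ge1$, with fixed coordinates $z_i=q_i$ for $i\in I$. Call its other coordinates *free*. Put
$$Z=\{x\in\Delta:\ e^{q_i-r_{j-1}}x_m\le x_i\le e^{q_i+r_{j-1}}x_m\ \text{ for } i\in I\}.$$
An *obstacle* is a vertex of some $P_b\cap Z$ with positive coordinates.

**Each bisection has an obstacle.** Suppose the test fails at $R$. Since each $C_b$ is convex, some vertex of some $P_b\cap x(R^{+r_{j-1}})$ is not within $\rho_{j-1}$ of $C_b$. By (6), its free coordinates lie strictly inside the ranges of $R$. No bound on a free coordinate is tight there, so it is an obstacle. Distinct boxes at the same depth have disjoint relative interiors, so they give distinct obstacles.

**Counting obstacles.** An obstacle is determined by $b$ and at most three tight constraints, so there are $O(n^4)$ in all cases. If $j=d$, obstacles are junctions. For a rectangle there are at most $6n$ obstacles. When $d=2$, this follows from Lemma 2.5(a). When $d=3$, each of the two planes bounding $Z$ carries at most $2n$ obstacles. The rest are junctions within distance $r$ of a plane, by (2), and Lemma 2.5(b) applies.

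**Travel.** A bisection costs the travel for its cut plus $O(\operatorname{diam}R)$.

(a) Visiting the pieces costs $O(s)$. The bisections cost $\sum_iO(n^4)\cdot2^{-i}s/n^4=O(s)$.

(b) The longest side halves at least every two levels. With $p=1$, the travel is
$$O(s)+\sum_i\min(2^i,6n)\cdot O(s2^{-i/2})=O(s\sqrt n).$$
With $p=n$, each piece has diameter at most $s/n+s'$, and the travel is
$$O(n)\,(s/n+s')\Big(1+\sum_i2^{-i/2}\Big)=O(s+ns').$$
Taking $s$ to be the longer side, the rule for $p$ selects the smaller bound up to a constant.

(c) The facets cost $O(s\sqrt n)$. By (2) and Lemma 2.5(b), the box contains at most $2n$ junctions. Let $s_i$ be the longest side at depth $i$. While $s_i>2w$ we have $s_i=O(s2^{-i/2})$, and this lasts $O(\log(s/w))$ levels. Afterwards $s_i$ halves every three levels. Every cut has a side of length at most $\min(s_i,2w)$. By (b), the bisections cost
$$\sum_i\min(2^i,2n)\cdot O\big(s_i+n\min(s_i,2w)\big)=O\big(s\sqrt n+n^2w\log(s/w)\big).$$
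Since $w\le n^{-3}$, the last term is $O(n^2\sqrt{ws})=O(\sqrt{ns})$.

(d) A collar box contains no junction, so no piece is bisected and only facets are mapped. For $m=4$, this costs $O(s\sqrt n)$ by (b). For $m=3$, the sides of a collar box are $2\Lambda_0$ or $\Lambda-\Lambda_0$. If $p=1$, the cost is $O(s)$ by (a). For collar boxes we always take $p=1$, whatever their aspect ratio; Proposition 3.3 does not depend on $p$.

**Zero-dimensional calls.** A call of dimension $j$ makes $O(n^4\log(1/h))$ calls of dimension $j-1$. So there are $(n\log(1/h))^{O(1)}$ zero-dimensional calls in total. Each makes $O((r/h)^3)$ queries, and $r/h=16A^4/\beta$ does not depend on $h$. By (3), each move inside such a call has length $O(r/\beta)$. These moves therefore have total length $h\cdot(\log(1/h)/(\varepsilon\delta))^{O(1)}$, with an exponent independent of $C_0$. This is at most $1$ for large $C_0$. ∎

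## Appendix B: Full proofs of the lower bounds

Fix an integer $N$. We use coordinates $\xi=Nz/\Lambda$ and the cube $W=[0,N]^d$, and we identify a strategy having positive coordinates with its point $\xi$. Unless stated otherwise, distances and lengths are in $\ell_\infty$ and in these coordinates. Here "poly" means bounded by a fixed power of $Ne^\Lambda$.

### B.1 Realizing a partition as a game

A *slicing* of $W$ is a tree of boxes with root $W$ and depth at most $8$. The children of a box are obtained by parallel cuts orthogonal to one axis. The leaves are called *tiles*, and they carry distinct labels from a fixed label set of size poly.

We consider families of slicings that share their top levels. These levels divide $W$ into poly many boxes called *channels*. Within each channel there are $O(1)$ further cuts, at multiples of a number $\nu\in(0,1/10]$ with $1/\nu\le\mathrm{poly}$. The *content* of a channel consists of these cuts and the labels of its tiles.

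The agent's actions are the labels, together with one *outer* action for each facet of $W$.

**Lemma B.1.** The slicings of such a family can be given $(1/\mathrm{poly})$-generic agent utilities. The outer actions have the same utilities throughout the family, unused labels are never best responses, and the following hold.

1. Let $b$ be a tile, and let $b'$ be another tile or an outer action. There are an axis $i$, a sign $s$ and a level $\theta$ such that $b\subseteq\{s\xi_i\le\theta\}$, and the agent strictly prefers $b$ to $b'$ on $W^{+3N}\cap\{s\xi_i\le\theta-\nu\}$. If $b'$ is a tile, it lies in $\{s\xi_i\ge\theta\}$. If $b'$ is outer, its facet lies in $\{s\xi_i=\theta\}$.
2. $P_b\subseteq b^{+\nu}$ for every tile $b$.
3. The best responses at a point depend only on the contents of the channels within distance $1$ of it.

*Proof.* Let $\ell_{i,\theta}(x)=x_i-e^{\Lambda\theta/N}x_m$. It has the sign of $\xi_i-\theta$. On $W^{+3N}$, its magnitude is at least $1/\mathrm{poly}$ whenever $|\xi_i-\theta|\ge\nu$.

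Give the outer actions the utilities $-\ell_{i,0}$ and $\ell_{i,N}$, and give unused labels utility $-1$. For a tile $b$, number its proper ancestors $k=1,2,\dots$ from the root. Let the $k$-th be cut along axis $i_k$, and let $\Theta_k(b)$ be the set of its cuts lying below $b$. Give $b$ the utility
$$\sum_k\eta^k\sum_{\theta\in\Theta_k(b)}\ell_{i_k,\theta}(x),$$
where $\eta=1/\mathrm{poly}$ is sufficiently small. Add to each action a perturbation vector in $[-\eta^9,\eta^9]^m$, fixed across the family. Finally, apply to all utilities the increasing affine map from $[-2e^\Lambda,2e^\Lambda]$ to $[0,1]$. The estimates for parts 1 and 2 are made before this rescaling.

*Part 1.* Suppose tiles $b$ and $b'$ separate at their $k$-th ancestor. Their utilities differ by $\pm\eta^k\sum\ell_{i_k,\theta'}$, summed over the cuts between them, up to an error of $\eta^{k+1}\mathrm{poly}$. Take $\theta$ to be the cut among these that is nearest to $b$. For an outer action $b'$, use that tile utilities have magnitude at most $\eta\,\mathrm{poly}$.

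*Part 2.* First let $x\in\Delta$ lie outside $W^{+\nu}$. If $\max_{i\le d}x_i\ge e^{\Lambda(N+\nu)/N}x_m$, that maximum is at least $1/m$, so some $\ell_{i,N}(x)\ge1/\mathrm{poly}$. Otherwise $x_m\ge e^{-2\Lambda}/m$ and some $-\ell_{i,0}(x)\ge1/\mathrm{poly}$. In both cases an outer action beats every tile.

Now let $x\in W^{+\nu}\setminus b^{+\nu}$. Then $x$ is more than $\nu$ beyond a face of $b$, and that face lies on a cut of some ancestor. By the computation in part 1, any tile of the child just across that cut beats $b$.

*Part 3.* By part 2, every best response is an outer action or a tile in a channel within distance $1$. The utility of a tile depends only on its channel and that channel's content.

*Genericity.* Draw the perturbations independently and uniformly. A matrix in Assumption 2.3 involves at most $m+1$ actions, and each has poly many possible unperturbed vectors across the family. So there are only poly many matrices to consider.

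In each matrix, list the rows from $\{e_1,\dots,e_m,\mathbf 1\}$ first. They are independent integer vectors, so their Gram determinant is at least $1$. Each later row $u_b-u_{b'}$ contains a fresh perturbation. It is within Euclidean distance $t$ of the span of the earlier rows with probability at most $t\cdot\mathrm{poly}$. A union bound with $t=1/\mathrm{poly}$ gives perturbations for which every determinant has magnitude at least $t^m$. The entries are bounded by $1$, so every least singular value is at least $t^m/m^{m-1}$. ∎

A strategy *touches* a channel if it is within distance $1$ of it. The *points* of a play are the successive averages, followed by the output. By Lemma 2.2(b), in any play of $T$ rounds, the points that touch channels form a sequence of length $O(N(1+\Lambda^{-1}\ln T))$. A sequence of length $\ell$ is covered by $\ell+1$ unit balls, and each ball touches $O(1)$ of the unit-width channels used below. Hence
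$$\text{this length and the number of touched channels are both } O\big(N(1+\Lambda^{-1}\ln T)\big).\tag{7}$$

### B.2 Proof of Theorem 4.2

Slice $W=[0,N]^2$ into unit squares, which are the channels, and take $\nu=1/10$. Each square has its own label, except that one uniformly random square has the label $\star$ instead. The principal receives $1$ against $\star$ and $0$ against every other action. By Lemma B.1(1), the centre of the special square lies in $P_\star$, so $\mathrm{StackVal}=1$.

Fix the principal's random bits and run her on the slicing with no special square. By (7), for small $c$ and large $N$ she touches at most half of the squares. If the special square is not among them, Lemma B.1(3) shows that her play in the real game is the same. Her output is then outside $P_\star$. ∎

### B.3 The games for Theorem 4.1

Let $M\in\{L,L^2\}$ and $N=26M$. We never cut along axes beyond the third, and we omit them from the description.

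**Channels.** Cut $W$ at $\xi_3=13M+\frac12$. Cut the lower half into sheets $|\xi_2-j|\le\frac12$, for integers $j$. Cut each even sheet at the half-integer values of $\xi_1$, giving *vertical channels*. Cut each odd sheet at the half-integer values of $\xi_3$, giving *bars* parallel to axis 1. Treat the upper half in the same way, with axes 1 and 2 exchanged. There are $O(M^2)$ channels.

**The route.** Put $a_0=a_1=0$. The remaining parameters each have $M$ possible values.

- For $2\le s\le L+1$, $a_s$ is an even integer in $[(4k+2)M,(4k+4)M)$, where $k=s\bmod6$.
- For $0\le s\le L$, the height $h_s$ is an integer in $[24M,25M)$ if $s$ is even, and in $[M,2M)$ if $s$ is odd.

We read $a_s$ as a value of $\xi_1$ for odd $s$, and of $\xi_2$ for even $s$. *Post $s$* is the pair of vertical channels, one in each half, with coordinates $a_s$ and $a_{s+1}$. For $s<L$, *bar $s$* is the bar with height $h_s$ and transverse coordinate $a_{s+1}+1$. *Stage $s$* consists of post $s$ and, if $s<L$, bar $s$. The parameters are *valid* if no two stages share a channel.

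The route starts at the origin. In stage $s$ it follows post $s$ to height $h_s$ and steps one unit into bar $s$. It then runs along the bar from $a_s$ to $a_{s+2}$ and steps one unit into post $s+1$. It ends in post $L$ at height $h_L$.

**Claim B.2.** Points touching posts $s$ and $s+1$ are at least $M$ apart. The same holds for points touching stages $s$ and $s'\in\{s+2,s+3\}$.

*Proof.* Distinct ranges of the $a_s$ are $2M$ apart from each other and from $0$. Posts $s$ and $s+1$ are separated by the coordinates $a_s$ and $a_{s+2}$. The other pairs are separated as follows.

| Pair | $s'=s+2$ | $s'=s+3$ |
|---|---|---|
| post $s$, post $s'$ | $a_s,\ a_{s+2}$ | $a_s,\ a_{s+4}$ |
| bar $s$, post $s'$ | $a_{s+1},\ a_{s+3}$ | $a_{s+1},\ a_{s+3}$ |
| post $s$, bar $s'$ | $a_{s+1},\ a_{s+3}$ | $a_s,\ a_{s+4}$ |
| bar $s$, bar $s'$ | $a_{s+1},\ a_{s+3}$ | $h_s,\ h_{s+3}$ |

In each case the touching points are at least $2M-4\ge M$ apart. ∎

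**The tube.** Break a valid route at its turns and at channel walls. This gives $K=7L+2$ edges. Each has length at least $1/2$ and lies in one channel. The direction of edge $k$ depends only on $k$.

Put $\nu=1/(160K)$ and $w_k=\frac1{16}+10k\nu\le\frac18$. Form the box $B_k$ by thickening edge $k$ to a square cross-section of half-width $w_k$. Extend it backwards by $w_k$ if the edge starts at a turn, and shorten it by $w_{k+1}$ if the edge ends at a turn. Then intersect it with $W$.

Each $B_k$ lies in the channel of its edge and has all sides at least $1/16$. Nonconsecutive edges are at least $1/2$ apart, so the boxes have disjoint interiors. Call the forward face of $B_k$ its *exit*. For $k<K$, the plane of the exit is at least $1/16$ from the facet of $W$ ahead of it. Since $w_{k+1}=w_k+10\nu$, we also have the following property.

> **(E)** Every point of $W$ that lies beyond the exit plane of $B_k$ and within $3\nu$ of the exit belongs to $B_{k+1}$.

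A channel contains at most three of the boxes $B_k$. Separate them by cutting along their common exit planes, the last one first. Then isolate each box by cuts along the three axes in turn. The total depth is at most $8$.

The tile $B_k$ has label $k$. All other tiles are *fillers*, and they use $O(1)$ labels reserved for their channel. A channel off the route is *plain*: it consists of a single filler with a fixed label. Lemma B.1 now gives a generic $U_2$ with $n=O(M^2)$.

**The principal's utility.** Let $\varphi_k(x)=x_i$ if edge $k$ has direction $+e_i$, and $\varphi_k(x)=1-x_i$ if it has direction $-e_i$. Set
$$U_1(x,b)=\begin{cases}\frac14\big(1-U_2(x,b)\big)&b\text{ outer},\\[2pt] \frac13+\frac1{12}x_m&b\text{ a filler label},\\[2pt] \frac12+\frac{2k-1+\varphi_k(x)}{4K}&b=k.\end{cases}$$
This matrix does not depend on the route.

**Lemma B.3.** If $\varepsilon\le e^{-C\Lambda}/L$ and $0<\delta\le1$, every $(\varepsilon,\delta)$-LSE lies in $P_K$. In particular it touches post $L$.

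*Proof.* Rank the actions in the order outer, filler, $1,\dots,K$. The rank of a strategy is the highest rank among its best responses. A higher rank increases $F$ by at least $1/(4K)>\varepsilon\delta$.

Let $x$ have rank below $K$. We find a strategy $p$ such that the straight segment $[x,p]\subset\Delta$ contains a point of higher rank, and every $y$ before the first such point satisfies
$$F(y)\ge F(x)+\lambda\|y-x\|_1,\qquad\lambda=e^{-O(\Lambda)}/L>\varepsilon.$$
This suffices. Either a point of higher rank is within $\ell_1$ distance $\delta$, or the point of the segment at that distance gains more than $\varepsilon\delta$.

*Outer rank.* Let $p$ be the centre of $W$. Let $G$ be the maximum of the outer utilities before rescaling. Since an outer action is a best response at $x$, we have $G(x)\ge-\eta\,\mathrm{poly}$. On the other hand $G(p)\le-e^{-O(\Lambda)}$, so $p$ has higher rank. By convexity, $G(y)\le G(x)-e^{-O(\Lambda)}\|y-x\|_1$ on the segment. The definition of $U_1$ gives the required increase.

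*Filler rank.* Let $p$ have coordinates $\xi=(a,\dots,a)$, where $a=1/(100d)\ge\nu$. Let $b$ be a filler in $\mathrm{BR}(x)$. It is at least as good as every outer action at $x$, and also at $p$ by Lemma B.1(1). So some tile is a best response at every point of the segment. At $p$ this tile is $B_1$, by Lemma B.1(2).

It remains to bound the increase of $x_m$. The tile $B_1$ contains the corner $[0,\frac1{16}]^3$. Hence $\max_i\xi_i(x)\ge\frac1{16}-\nu$, while $\min_i\xi_i(x)\ge-\nu$. Put $D=\|z(x)-z(p)\|_\infty$. One coordinate of $z(x)-z(p)$ equals $D$, and all are at least $-D/(2d)$. By convexity of the exponential,
$$\frac1{x_m}-\frac1{p_m}=\sum_{i\le d}\big(e^{z_i(x)}-e^{z_i(p)}\big)\ge\frac D2 .$$
With (2), this gives $p_m-x_m\ge e^{-O(\Lambda)}\|p-x\|_1$.

*Rank $k<K$.* Let edge $k$ have direction $se_i$, where $s=\pm1$. Let $p$ be the centre of $B_k$ shifted by $3Nse_i$. Since $x\in B_k^{+\nu}$, the norm $D=\|z(p)-z(x)\|_\infty$ is attained in coordinate $i$, with sign $s$. Parametrize the straight line from $z(x)$ to $z(p)$ by $[0,1]$. By (1), the derivative of $\varphi_k$ along it is at least $x_ix_mD$, evaluated at the current point. Therefore
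$$\varphi_k(p)-\varphi_k(x)\ge e^{-O(\Lambda)}D\ge e^{-O(\Lambda)}\|p-x\|_1 .$$
Since $\varphi_k$ is affine, the required increase holds on $[x,p]\cap P_k$.

Let $x'$ be the last point of $[x,p]$ in $P_k$. As $p\notin P_k$, some action $b'$ ties with $k$ at $x'$ and beats $k$ at $p$. Apply Lemma B.1(1) to $B_k$ and $b'$. The point $p$ is at least $1/32$ inside every face of $B_k$ except the exit. So the axis and sign in that lemma must be $i$ and $s$, since otherwise $k$ would beat $b'$ at $p$.

The level $\theta$ is at or beyond the exit plane, and the tie forces $s\xi_i(x')>\theta-\nu$. As $x'\in B_k^{+\nu}$, the point $x'$ is within $\nu$ of the exit, and $\theta$ is within $2\nu$ of the exit plane. Thus $b'$ is not outer. It is a tile beyond the exit plane, and by Lemma B.1(2) it comes within $2\nu$ of the exit. By (E), its interior meets $B_{k+1}$, so it is $B_{k+1}$. Hence $x'$ has higher rank. ∎

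For the rest of the proof, $T\le e^{cL\Lambda}$ and $L\ge1/c$. By (7), there is a constant $C_1$, independent of $c$, such that in every play
$$\text{the length and the number of touched channels are at most } C_1cLM.\tag{8}$$

### B.4 Proof of Theorem 4.1(a)

Take $M=L^2$, and choose all parameters independently and uniformly. For $s\ge3$, a fixed channel belongs to stage $s$ with probability at most $1/M^2$. This remains true after conditioning on $a_0,\dots,a_{s-1}$ and $h_0,\dots,h_{s-1}$. Stages whose indices differ by one or two never share a channel. So the parameters are invalid with probability at most $3L^2/M^2$. The hard distribution is obtained by conditioning on validity.

Fix the principal's random bits. Let $\mathcal G_j$ be the game in which stages $0,\dots,j$ have their contents and all other channels are plain. If two of those stages share a channel, let all channels of $\mathcal G_j$ be plain.

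The game $\mathcal G_{s-3}$ depends only on $a_0,\dots,a_{s-1}$ and $h_0,\dots,h_{s-3}$. Let $E_s$ be the event that the play on $\mathcal G_{s-3}$ touches stage $s$. By (8),
$$\Pr\Big[\bigcup_{s=3}^LE_s\Big]\le L\cdot\frac{C_1cLM}{M^2}=C_1c .$$

Suppose the parameters are valid and no $E_s$ occurs. In the real play, let the *reach* be the largest stage touched so far, or $0$ if none has been touched. Suppose a point raises the reach from at most $s-3$ to $s$. By Lemma B.1(3), all earlier responses agree with those in $\mathcal G_{s-3}$. So the play on $\mathcal G_{s-3}$ contains the same point, and $E_s$ occurs. Therefore the reach rises by at most two at a time.

If the output is an LSE, the reach ends at $L$, by Lemma B.3. We can then select points, in time order, that touch stages whose indices increase by two or three, with at least $L/3-2$ such steps. By Claim B.2, the length is at least $(L/3-2)M$. For small $c$, this contradicts (8).

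The success probability is therefore at most $C_1c/(1-3L^{-2})\le1/2$. ∎

### B.5 Proof of Theorem 4.1(b)

Take $M=L$. An adversary builds the route during the play. A channel is *marked* once it has been touched or assigned to the route. By (8), for small $c$ and large $M$, the number of marked channels is always at most
$$C_1cM^2+3M+2\le M^2/100.$$

For $i\in\{1,2\}$ and even $a$, the *row* $(i,a)$ consists of the vertical channels with $\xi_i=a$ and the bars with transverse coordinate $\xi_i=a+1$. Its *load* is its number of marked channels. A channel lies in at most two rows, so at most $0.08M$ rows have load above $M/4$.

The adversary maintains a *frontier* post $s$, initially post $0$. The *active row* is the row of $a_{s+1}$. It contains all candidates for bar $s$ and post $s+1$. The invariant is that the frontier post is untouched and the active row has load below $M/2$.

**Extensions.** An extension chooses $h_s$ so that bar $s$ is unmarked. It also chooses $a_{s+2}$ so that post $s+1$ is unmarked and the row of $a_{s+2}$ has load at most $M/4$. It then assigns these three channels to the route and makes post $s+1$ the frontier. This fixes the contents of stage $s$.

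An extension is possible whenever the active row has load at most $M/2+O(1)$. Indeed, each choice has $M$ candidates, of which at most $0.58M+O(1)$ are excluded.

At each new point, the adversary marks the $O(1)$ channels that it touches. If the invariant fails, he performs one extension, which restores it. He then responds as in Lemma B.1(3), treating unassigned channels as plain. The content of a touched channel never changes afterwards. So all responses are consistent with the final game.

**There are fewer than $L$ extensions during the play.** Suppose there were $L$, and group them into consecutive pairs. An extension caused by the load requires at least $M/5$ newly touched channels since the previous extension. If both extensions of a pair are caused by touching the frontier, the length between them is at least $M$, by Claim B.2. By (8), there are at most $5C_1cL+C_1cL$ pairs. For small $c$ this is less than $\lfloor L/2\rfloor$, a contradiction.

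After the output, the adversary continues extending until he reaches post $L$, and he chooses $h_L$ arbitrarily. The route is valid. Post $L$ was unmarked when it was chosen, so the output does not touch it. By Lemma B.3, the output is not an $(\varepsilon,\delta)$-LSE. ∎
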